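# SHARP CONVERGENCE CRITERIA FOR THE GAUSS-NEWTON METHOD WITH BOUNDED OR REGULARIZED STEPS FOR CONVEX INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an inclusion $F(x)\in C$, where $F$ is defined on a Hilbert space and $C$ is a closed convex cone. Assume the weak-Robinson condition and the affine invariant Lipschitz condition of Li and Ng, with modulus $L$, and let $\xi$ be the length of the first full Newton step. Full steps are known to converge if $L\xi\le\frac12$. We determine what becomes of this criterion when the steps are cut off by a trust region or regularized in the sense of Levenberg and Marquardt. Let $\kappa$ bound the condition number of the first linearization. Up to absolute constants, convergence is guaranteed by $L\xi\lesssim1/\sqrt{\log\kappa}$ for arbitrary cones, and by $L\xi\lesssim1/\log\log\kappa$ for equations with the residual measured in any norm. Neither criterion involves the dimension or the size of the step parameters, which need only be nonsummable. Both also apply to the gradient method when the range space is a Hilbert space. Both orders are optimal: the first for minimax problems with varying step bounds, the second for least squares problems with a constant regularization parameter.

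*2020 Mathematics Subject Classification.* 65J15, 65H10, 90C30.

*Key words and phrases.* Gauss-Newton method, convex inclusion, convex process, trust region, Levenberg-Marquardt method, condition number.

## 1. Introduction

Let $F$ be a continuously differentiable map from a real Hilbert space $X$ to a Banach space $Y$. Let $h:Y\to[0,\infty)$ be a continuous convex function whose zero set $C$ is a nonempty cone. We study the convex inclusion problem

$$F(x)\in C \tag{1.1}$$

through the convex composite problem of minimizing $h\circ F$. The standard choice is $h=d(\cdot,C)$. Methods of Gauss-Newton type work with the convex model

$$m_x(y):=h\big(F(x)+F'(x)(y-x)\big).$$

Starting from $x_0$, each of the following algorithms sets $x_{k+1}=x_k+d_k$. The parameters $\Delta_k$ and $\tau_k$ are positive.

**Algorithm T** (trust region). $d_k$ is the element of least norm among the minimizers of $m_{x_k}(x_k+d)$ subject to $\|d\|\le\Delta_k$.

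**Algorithm LM** (Levenberg-Marquardt). $d_k$ minimizes $\tau_km_{x_k}(x_k+d)^2+\|d\|^2$.

**Algorithm G** (gradient). Here $Y$ is a Hilbert space, $h=d(\cdot,C)$, $\tau_k\|F'(x_k)\|^2\le1$, and $d_k=-\tau_kF'(x_k)^*\big(F(x_k)-P_CF(x_k)\big)$.

With a constant bound $\Delta$, Algorithm T is the least-norm version of the Gauss-Newton method of Burke and Ferris [3]. When the linearized inclusion has a solution within the bound, $d_k$ is the step of Robinson's extended Newton method [18]. We then call it a *full step*.

Let $T_{x_0}$ be the convex process $d\mapsto F'(x_0)d-C$, and let $\xi$ be the length of the full step at $x_0$. Li and Ng [14, 15] proved that, under their weak-Robinson condition, the method converges to a solution of (1.1) if

$$L\xi\le\tfrac12\qquad\text{and}\qquad\xi\le\Delta, \tag{1.2}$$

where $L$ is a Lipschitz modulus of $T_{x_0}^{-1}F'$. This criterion is affine invariant, so it does not depend on the conditioning of the problem. Its second inequality, which has counterparts in [5, 13], makes every step a full step. Thus the theory does not cover any iteration in which the trust region is effective, and it does not cover Algorithms LM and G.

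The usual analyses of these algorithms are formulated with the ordinary Lipschitz modulus $L_F$ of $F'$ and a bound $\beta$ for the inverse of the linearization; see [16, 17, 20]. A typical requirement for keeping the iterates near $x_0$ is that $L_F\beta^2h(F(x_0))$ be small. For a problem with condition number $\kappa$, this quantity can equal $\kappa^2L\xi$. In the theory of ill-posed equations, Algorithms LM and G are treated under the tangential cone condition [7, 8], while hypotheses like that of Li and Ng are used for methods that penalize the distance to $x_0$ [4, 10].

We ask how much of (1.2) is really lost when the steps are shortened. Assume the hypotheses of Li and Ng on the ball $\mathbf B(x_0,3\xi)$, and let $\kappa$ bound the condition number defined in section 2. We prove that all three algorithms, with arbitrary nonsummable parameters, converge to a solution if

$$L\xi\,\sqrt{\log(30\kappa)}\le\frac1{250}. \tag{1.3}$$

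If $h$ is even, for example if $C=\{0\}$ and $h$ is any norm, it suffices that

$$L\xi\,\log\log(30\kappa)\le2^{-14}. \tag{1.4}$$

The numerical constants are not optimized, but neither function of $\kappa$ can be replaced by one of smaller order. So some dependence on the conditioning is unavoidable, and it is of different orders for equations and for inequalities. The example for (1.3) uses Algorithm T or LM with varying parameters. The example for (1.4) uses Algorithm LM or G with a constant parameter.

The proof of (1.3) rests on a bound $O(\xi\sqrt{\log\kappa})$ for the length of the iteration. For gradient descent on convex quadratics such a bound is due to Gupta, Balakrishnan and Ramdas [6], who also showed that it is attained. Hence (1.4) requires cancellation along the path. We obtain it by combining Bruck's argument for even convex functions [2] with Young's method of estimating Stieltjes sums [19]. Our examples borrow two classical ideas: convex descent along a curve that keeps turning into new dimensions [1], and the logarithmic growth of the triangular part of the Hilbert matrix [12].

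Section 2 fixes the notation and hypotheses. Section 3 estimates the length of the iteration, and section 4 proves the two criteria. Section 5 applies them to the algorithms above, treats infinite condition numbers, and ends with the examples.

## 2. Preliminaries

We write $\mathbf B(x,r)$ for an open ball and put $K:=F'(x_0)$. For $z\in Y$ let

$$N(z):=\|T_{x_0}^{-1}z\|=\inf\{\|u\|:\ Ku\in z+C\}\in[0,\infty].$$

The function $N$ is sublinear, $N(Ku)\le\|u\|$, and $N=0$ on $-C$. Closed balls of $X$ are weakly compact, so the infimum is attained when it is finite and $N$ is lower semicontinuous. In particular, $N$ satisfies Jensen's inequality. We put $\xi:=N(-F(x_0))$ and assume that $x_0$ is not a solution, so that $\xi>0$.

**Definition 2.1.** Condition $(\mathrm H_L)$ holds on $\mathbf B(x_0,r)$ if $\xi<\infty$ and

$$N\big((F'(x)-F'(x'))u\big)\le L\|x-x'\|\,\|u\|\quad\text{for all }x,x'\in\mathbf B(x_0,r),\ u\in X.$$

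This is the weak-Robinson condition together with the Lipschitz continuity of $(T_{x_0}^{-1},F')$, as in [15, Theorem 5.3]. It does not require $T_{x_0}$ to be surjective.

The *condition number* of the problem at $x_0$ is $\kappa_0:=\sigma\beta$, where

$$\sigma:=\sup_{u\ne0}\frac{h(Ku)}{\|u\|},\qquad \beta:=\sup\Big\{\frac{N(-z)}{h(z)}:\ z\notin C,\ N(-z)<\infty\Big\}.$$

We assume throughout that $\sigma<\infty$, while $\beta=\infty$ is allowed. Suppose that $h=d(\cdot,C)$ and that either $T_{x_0}$ is surjective or $C$ is a subspace. Then $\kappa_0\le\|F'(x_0)\|\,\|T_{x_0}^{-1}\|$.

Let $t\downarrow0$ in the inequality $h((1-t)z+y)\le(1-t)h(z)+th(y/t)$. This gives $h(z+c)\le h(z)$ for $c\in C$, and $h(z+Ku)\le h(z)+\sigma\|u\|$. Consequently,

$$h(z+z')\le h(z)+\sigma N(-z')\quad\text{whenever }N(-z')<\infty. \tag{2.1}$$

In particular, $h(F(x_0))\le\sigma\xi$ and $\kappa_0\ge1$.

The three algorithms will be handled together through the following property.

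**Definition 2.2.** A step from $x$ to $x^+$ is *admissible*, with parameters $\lambda\ge0$ and $\omega$, if

$$\omega\ge\max\big\{\tfrac12\|x^+-x\|^2,\ \lambda m_x(x^+)\big\} \tag{2.2}$$

and

$$\tfrac12\|x^+-y\|^2\le\tfrac12\|x-y\|^2+\lambda m_x(y)-\omega\quad\text{for each }y\in X. \tag{2.3}$$

We also need a version of Young's estimate [19] at the critical exponent. For points $x_p,\dots,x_q$ in $X$, let $\ell[p,q]:=\sum_{k=p}^{q-1}\|x_{k+1}-x_k\|$. Let $V[p,q]$ be the maximum of $\sum_i\|x_{k_{i+1}}-x_{k_i}\|^2$ over all partitions $p=k_0<k_1<\dots<k_{r+1}=q$. For a fixed integer $J\ge1$ put

$$\Gamma[p,q]:=(2+\log J)\,V[p,q]+\ell[p,q]^2/J.$$

Like $V$ and $\ell^2$, the function $\Gamma$ is superadditive over adjacent intervals.

**Lemma 2.3.** *Suppose that $\|y_k-y_l\|\le\theta\|x_k-x_l\|$ for $p\le k,l\le q$. Then, for each $j$ with $p\le j\le q$,*

$$\Big|\sum_{k=p}^{q-1}\langle x_{k+1}-x_k,\ y_k-y_j\rangle\Big|\le\theta\,\Gamma[p,q].$$

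*Proof.* Associate with each partition the sum $\sum_i\langle x_{k_{i+1}}-x_{k_i},y_{k_i}-y_j\rangle$. Suppose that the partition has $r\ge1$ interior points, and let $b_i:=\|x_{k_{i+1}}-x_{k_i}\|$. Write $V$ and $\ell$ for their values on $[p,q]$. Then

$$\sum_{i=1}^rb_{i-1}b_i\le V\qquad\text{and}\qquad\sum_{i=1}^r\sqrt{b_{i-1}b_i}\le\ell.$$

So the smallest product $b_{i-1}b_i$ is at most $\min\{V/r,\ \ell^2/r^2\}$. Deleting the corresponding point $k_i$ changes the sum by $\langle x_{k_{i+1}}-x_{k_i},y_{k_i}-y_{k_{i-1}}\rangle$, whose modulus is at most $\theta b_{i-1}b_i$.

Start from the finest partition and delete all interior points in this way. The total change is at most $\theta\big((1+\log J)V+\ell^2/J\big)$. The remaining term $\langle x_q-x_p,y_p-y_j\rangle$ has modulus at most $\theta V$. $\square$

## 3. Convex processes and the length of the iteration

In sections 3 and 4 we assume that $(\mathrm H_L)$ holds on $\mathbf B:=\mathbf B(x_0,3\xi)$ and that $L\xi\le\frac16$. Let $Z_x$ denote the zero set of $m_x$.

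**Lemma 3.1.** *Let $x,x'\in\mathbf B$ and $y\in X$. The following assertions hold.*

(i) *There is $y'\in X$ such that $m_{x'}(y')\le m_x(y)$ and*
$$\|y'-y\|\le L\|x'-x\|\,\big(2\|y-x'\|+\|x'-x\|\big).$$

(ii) *$m_x$ is Lipschitz with modulus $2\sigma$, and $m_x(x)\le5\sigma\xi$.*

(iii) *$Z_x\ne\emptyset$. If $\beta<\infty$, then $d(y,Z_x)\le2\beta m_x(y)$.*

*Proof.* We first show that

$$N(z)<\infty\ \Longrightarrow\ F'(x)u\in z+C\ \text{ for some }u\text{ with }\|u\|\le2N(z). \tag{3.1}$$

Put $E:=F'(x)-K$, so that $N(-Eu)\le\frac12\|u\|$. Choose $u_0$ with $Ku_0\in z+C$ and $\|u_0\|=N(z)$. Then choose $u_{j+1}$ with $Ku_{j+1}\in-Eu_j+C$ and $\|u_{j+1}\|\le\frac12\|u_j\|$. We have $F'(x)\sum_{j\le n}u_j\in z+C+Eu_n$, so $u=\sum_ju_j$ satisfies (3.1).

Write $F_x(y):=F(x)+F'(x)(y-x)$. Then

$$F_{x'}(y)-F_x(y)=\int_0^1\big(F'(x+t(x'-x))-F'(x)\big)(x'-x)\,dt+\big(F'(x')-F'(x)\big)(y-x').$$

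By Jensen's inequality,

$$N\big(F_x(y)-F_{x'}(y)\big)\le L\|x'-x\|\big(\tfrac12\|x'-x\|+\|y-x'\|\big). \tag{3.2}$$

Apply (3.1) at $x'$ to the vector $F_x(y)-F_{x'}(y)$, and put $y':=y+u$. Then $F_{x'}(y')\in F_x(y)+C$, which proves (i).

Next, (3.2) for the pair $x_0,x$ shows that $N(-F_x(y))<\infty$ and that

$$N(-F(x))\le\xi+3\xi+\tfrac92L\xi^2\le5\xi.$$

Also $N(-F'(x)u)\le\frac32\|u\|$. Hence (ii) follows from (2.1), and (iii) follows from (3.1) with $z=-F_x(y)$. $\square$

**Lemma 3.2.** *Let $x\in\mathbf B$. A step of Algorithm LM or G from $x$ is admissible, with $\lambda\le\tau m_x(x)$ and $\omega\ge\frac\tau2m_x(x^+)^2$. For Algorithm G one even has $\omega\ge\frac\tau2m_x(x)^2$. If $\beta<\infty$, a step of Algorithm T is admissible, and it either is a full step or has length $\Delta$.*

*Proof.* Write $m=m_x$ and $d=x^+-x$. If $-d\in\lambda\,\partial m(x^+)$, the subgradient inequality is (2.3) with $\omega=\lambda m(x^+)+\frac12\|d\|^2$. This applies to Algorithm LM with $\lambda=\tau m(x^+)\le\tau m(x)$.

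Consider Algorithm T. If $m(x^+)>0$, then $0\notin\partial m(x^+)$ by Lemma 3.1(iii). So the constraint is active with a positive multiplier, and the preceding paragraph applies. If $m(x^+)=0$, then $x^+$ is the projection of $x$ onto $Z_x$. Therefore

$$\langle d,x^+-y\rangle\le\|d\|\,d(y,Z_x)\le2\beta\|d\|\,m(y),$$

which is (2.3) with $\lambda=2\beta\|d\|$ and $\omega=\frac12\|d\|^2$.

For Algorithm G we have $-d\in\lambda\,\partial m(x)$ with $\lambda=\tau m(x)$. This gives (2.3) with $\omega=\tau m(x)^2-\frac12\|d\|^2$. Since $\|d\|^2\le\tau m(x)^2$, we get $\omega\ge\frac\tau2m(x)^2\ge\frac12\|d\|^2$. Finally,

$$m(x^+)^2\le\|F(x)-P_CF(x)+F'(x)d\|^2\le m(x)^2-\|d\|^2/\tau.$$

Hence $m(x^+)\le m(x)$ and $\lambda m(x^+)\le\frac\tau2\big(m(x)^2+m(x^+)^2\big)\le\omega$. $\square$

For a sequence of admissible steps $x_k\to x_{k+1}$ with parameters $\lambda_k,\omega_k$, we write

$$m_k:=m_{x_k},\qquad s_k:=\|x_{k+1}-x_k\|,\qquad \ell_n:=\sum_{k<n}s_k,\qquad\Omega_n:=\sum_{k<n}\omega_k.$$

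Fix a number $\kappa\ge1$ and put $\Lambda:=\log(30\kappa)>3.4$. We shall assume that

$$\text{either}\quad\kappa_0\le\kappa\qquad\text{or}\qquad\sigma\sum_{k<n}\lambda_k\le\kappa\xi. \tag{3.3}$$

The values $h(F(x_k))$ need not decrease. We therefore measure progress by Lipschitz envelopes of the models, which are stable under the displacement in Lemma 3.1(i).

**Proposition 3.3.** *Let $x_0,\dots,x_n\in\mathbf B$ be obtained by admissible steps satisfying (3.3). If $\varepsilon>0$ and $L\varepsilon\Lambda\le\frac18$, then*

$$\ell_n\le5\Big(\frac{\Omega_n}\varepsilon+\varepsilon\Lambda+\xi\Big).$$

*Proof.* For $\mu>0$ define

$$P_k(\mu):=\inf_y\{\|y-x_k\|+\mu m_k(y)\},\qquad\tilde P_k(\mu):=\inf_y\{\|y-x_{k+1}\|+\mu m_k(y)\}.$$

Put $\bar\mu:=2e\kappa/\sigma$ and

$$\Phi_k:=\int_0^{\bar\mu}\min\{P_k(\mu),\varepsilon\}\,\frac{d\mu}\mu.$$

Define $\tilde\Phi_k$ in the same way from $\tilde P_k$. Since $P_0(\mu)\le\mu\sigma\xi$, splitting the integral at $1/\sigma$ gives $\Phi_0\le\xi+\varepsilon\Lambda$.

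We first estimate the effect of a step. If $m_k(y)\le m_k(x_{k+1})$, then $\|y-x_{k+1}\|\le\|y-x_k\|$ by (2.2) and (2.3). For any other $y$ we have $\tilde P_k(\mu)\le\mu m_k(x_{k+1})\le\mu m_k(y)$. Hence $\tilde P_k\le P_k$. We claim that

$$s_k\le2(\Phi_k-\tilde\Phi_k)+\frac{2\omega_k}\varepsilon+\frac{\lambda_k}{\bar\mu}, \tag{3.4}$$

and that the last term can be omitted if $\kappa_0\le\kappa$.

Drop the index $k$ and assume $s>0$. Then (2.3) forces $\lambda>0$. Put $a:=\omega/s+s/2\le2\omega/s$. If $a>\varepsilon$, then $s<2\omega/\varepsilon$ and the claim holds. So let $a\le\varepsilon$. By (2.3), $\lambda m(y)\ge s(a-\|y-x_k\|)$ for all $y$, and by (2.2), $\lambda m(x_{k+1})\le s(a-s/2)$. Thus

$$P(\mu)\ge ta\quad\text{and}\quad\tilde P(\mu)\le t(a-s/2)\qquad\text{for }\mu=t\lambda/s,\ 0<t\le1. \tag{3.5}$$

If $\lambda/s\le\bar\mu$, integration of (3.5) yields $\Phi-\tilde\Phi\ge s/2$. If $\lambda/s>\bar\mu$, then $s<\lambda/\bar\mu$. This proves (3.4).

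Suppose that $\lambda/s>\bar\mu$ and also $\kappa_0\le\kappa$. Then $2\beta\le\bar\mu/e$. By Lemma 3.1(iii), on $[2\beta,\infty)$ the functions $P$ and $\tilde P$ equal the distances from $x_k$ and $x_{k+1}$ to $Z_{x_k}$. So the bounds (3.5) for $t=1$ hold throughout $[\bar\mu/e,\bar\mu]$, and again $\Phi-\tilde\Phi\ge s/2$. The claim follows.

We next estimate the effect of changing the model. Put $\rho:=Ls_k(2\varepsilon+s_k)$, and let $\|y-x_{k+1}\|<\varepsilon$. Lemma 3.1 gives $y'$ with $\|y'-y\|\le\rho$ and $m_{k+1}(y')\le m_k(y)$. It also gives $m_{k+1}(y)\le m_k(y)+2\sigma\rho$. Testing $P_{k+1}$ with $y'$ and with $y$, we obtain

$$\min\{P_{k+1}(\mu),\varepsilon\}\le\min\{\tilde P_k(\mu),\varepsilon\}+\rho\min\{1,2\sigma\mu\}.$$

Now $\int_0^{\bar\mu}\min\{1,2\sigma\mu\}\,d\mu/\mu=\log(4e^2\kappa)\le\Lambda$, and $s_k^2\le2\omega_k$. Hence

$$\Phi_{k+1}-\tilde\Phi_k\le\Lambda\rho\le\frac{s_k}4+\frac{\omega_k}{4\varepsilon}.$$

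Summing (3.4) and using (3.3), we arrive at

$$\ell_n\le2\Big(\xi+\varepsilon\Lambda+\frac{\ell_n}4+\frac{\Omega_n}{4\varepsilon}\Big)+\frac{2\Omega_n}\varepsilon+\frac\xi5,$$

which implies the assertion. $\square$

## 4. Convergence criteria

We keep the assumptions and notation of section 3. The first criterion applies to every cone.

**Theorem 4.1.** *Let $x_0,\dots,x_n$ be obtained by admissible steps satisfying (3.3). Assume that*

$$L\xi\sqrt\Lambda\le\frac1{250}. \tag{4.1}$$

*Then $\|x_k-x_0\|\le2.4\,\xi$ for each $k\le n$, $\ \Omega_n\le\xi^2$, and $\ell_n\le13\,\xi\sqrt\Lambda$.*

*Proof.* Choose $y_0\in Z_{x_0}$ with $\|y_0-x_0\|=\xi$. Given $y_k\in Z_{x_k}$, put $D_k:=\|x_k-y_k\|$ and $\tilde D_k:=\|x_{k+1}-y_k\|$. By admissibility,

$$\tilde D_k^2\le D_k^2-2\omega_k\qquad\text{and}\qquad s_k\le D_k. \tag{4.2}$$

If $x_k,x_{k+1}\in\mathbf B$, Lemma 3.1(i) provides $y_{k+1}\in Z_{x_{k+1}}$ with

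$$\eta_k:=\|y_{k+1}-y_k\|\le3Ls_kD_k.$$

Let $j<n$. Suppose inductively that $x_0,\dots,x_j\in\mathbf B$ and $\sum_{k<j}\eta_k\le\xi/5$. Since $D_{k+1}\le\tilde D_k+\eta_k$, we have $D_k\le1.2\,\xi$ for $k\le j$. Thus

$$\|x_{j+1}-x_0\|\le\tilde D_j+\|y_j-y_0\|+\xi\le2.4\,\xi.$$

By (4.2),

$$2\Omega_{j+1}\le\xi^2+\sum_{k<j}(D_{k+1}^2-\tilde D_k^2)\le\xi^2+2.4\,\xi\sum_{k<j}\eta_k\le2\xi^2.$$

Proposition 3.3 with $\varepsilon=\xi/\sqrt\Lambda$ now gives $\ell_{j+1}\le5(2\sqrt\Lambda+1)\xi\le13\,\xi\sqrt\Lambda$. Therefore $\sum_{k\le j}\eta_k\le3.6\,L\xi\,\ell_{j+1}\le\xi/5$ by (4.1). This completes the induction. $\square$

Call $h$ *balanced* with constant $A\ge1$ if $h(-z/A)\le h(z)$ for all $z\in Y$. A related condition is used in [11]. Even functions are balanced with $A=1$.

**Theorem 4.2.** *Let $h$ be balanced with constant $A$, and let $x_0,\dots,x_n$ be obtained by admissible steps satisfying (3.3). Assume that*

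$$AL\xi\log\Lambda\le2^{-14}. \tag{4.3}$$

*Then $\|x_k-x_0\|\le2.7\,\xi$ for each $k\le n$, $\ \Omega_n\le\xi^2$, and $\ell_n\le13\,\xi\Lambda$.*

*Proof.* *Step 1: comparison points that do not depend on the path.* Since $h$ is balanced, $C$ is a subspace and $h$ is constant on its cosets. Passing to $Y/C$ changes neither $N$ nor the models, so we may assume that $C=\{0\}$. Then $N(z)=\|K^\dagger z\|$ on the range of $K$, where $K^\dagger$ is the linear least-norm inverse. Let $\Pi$ be the orthogonal projection onto $\ker K$. For $x\in\mathbf B$ put

$$R(x):=I+K^\dagger(F'(x)-K),\qquad r(x):=K^\dagger F(x)+\Pi(x-x_0).$$

Then $R$ is Lipschitz with modulus $L$, $\|R(x)^{-1}\|\le2$, $F=Kr$ and $F'=KR$. Moreover,

$$r(x')-r(x)=\int_0^1R(x+t(x'-x))(x'-x)\,dt,$$

because the two sides have the same images under $K$ and under $\Pi$.

For $z\in X$ define $y^z(x):=x+R(x)^{-1}(z-r(x))$. This point depends affinely on $z$, and $m_x(y^z(x))=h(Kz)$. A direct calculation gives

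$$R(x')\big(y^z(x')-y^z(x)\big)=r(x)-r(x')+R(x')(x'-x)+\big(R(x)-R(x')\big)\big(y^z(x)-x\big).$$

Hence

$$\|y^z(x')-y^z(x)\|\le L\|x'-x\|\big(\|x'-x\|+2\|y^z(x)-x\|\big). \tag{4.4}$$

Suppose that $y^z(\bar x)\in\mathbf B$ for some $\bar x\in\mathbf B$. By (4.4), $\|y^z(x)-y^z(\bar x)\|\le108L\xi^2\le\xi$ on $\mathbf B$, and so $\|y^z(x)-x\|\le7\xi$. Using (4.4) again, we see that $y^z$ is then Lipschitz on $\mathbf B$ with modulus

$$\theta:=20L\xi.$$

This applies to $z=0$, since $c_0:=y^0(x_0)$ satisfies $\|c_0-x_0\|=\xi$.

*Step 2: the quadratic variation.* Suppose that $x_0,\dots,x_i\in\mathbf B$, where $i\le n$. For $k<i$ let

$$I_k(z):=\tfrac12\|x_{k+1}-y^z(x_k)\|^2-\tfrac12\|x_k-y^z(x_k)\|^2.$$

This is an affine function of $z$, and $I_k(z)\le\lambda_kh(Kz)-\omega_k$ by (2.3). In particular,

$$w_k:=-I_k(0)\ge\omega_k\ge\tfrac12s_k^2.$$

Put $W[p,q]:=\sum_{k=p}^{q-1}w_k$. If $y^z$ has modulus $\theta$ and $c=y^z(x_j)$ with $p\le j\le q$, Lemma 2.3 gives

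$$\Big|\sum_{k=p}^{q-1}I_k(z)-\tfrac12\|x_q-c\|^2+\tfrac12\|x_p-c\|^2\Big|\le\theta\,\Gamma[p,q]. \tag{4.5}$$

Fix $p<q\le i$, and let $j$ minimize $m_k(x_{k+1})$ over $p\le k<q$. Choose $z$ with $y^z(x_j)=x_{j+1}$. For $p\le k<q$ we then have

$$h(-Kz/A)\le h(Kz)\le m_k(x_{k+1}),$$

so $I_k(z)\le0$ and $I_k(-z/A)\le0$. Since $(1+A)I_k(0)=I_k(z)+AI_k(-z/A)$, it follows that

$$-2Aw_k\le I_k(z)\le0.$$

Apply (4.5) with $c=x_{j+1}$ on $[p,j+1]$ and on $[j,q]$. We obtain

$$\tfrac12\|x_p-c\|^2\le2AW[p,q]+\theta\Gamma[p,q],\qquad\tfrac12\|x_q-c\|^2\le\tfrac12s_j^2+\theta\Gamma[p,q].$$

Thus $\|x_q-x_p\|^2\le12AW[p,q]+8\theta\Gamma[p,q]$. Summing over a partition and using superadditivity, we get

$$V[0,i]\le12AW[0,i]+8\theta\,\Gamma[0,i]. \tag{4.6}$$

*Step 3: induction.* We show for each $i\le n$ that $x_0,\dots,x_i\in\mathbf B$ and

$$W[0,i]+\tfrac12\|x_i-c_0\|^2\le\xi^2. \tag{4.7}$$

This is clear for $i=0$. Assume it for some $i<n$. We have $\|y^0(x_i)-c_0\|\le3\theta\xi\le\xi/10$ and $I_i(0)\le0$. Hence

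$$\|x_{i+1}-x_0\|\le(\sqrt2+0.2+1)\xi\le2.7\,\xi.$$

Also $w_i\le\frac12(\|x_i-c_0\|+\xi/10)^2$, so $\Omega_{i+1}\le W[0,i+1]\le2\xi^2$. Proposition 3.3 with $\varepsilon=\xi/\Lambda$ gives $\ell_{i+1}\le10(\Lambda+1)\xi\le13\Lambda\xi$.

Take $J=\lceil169\Lambda^2\rceil$ in the definition of $\Gamma$. Then $2+\log J\le8\log\Lambda$ and $\ell_{i+1}^2/J\le\xi^2$. By (4.6), the number $\Gamma:=\Gamma[0,i+1]$ satisfies

$$\Gamma\le8\log\Lambda\,(24A\xi^2+8\theta\Gamma)+\xi^2.$$

Since $64\,\theta\log\Lambda\le\frac12$, we get $\Gamma\le386A\xi^2\log\Lambda$. By (4.3), $\theta\Gamma\le7720\cdot2^{-14}\xi^2\le\frac12\xi^2$. Finally, (4.5) with $z=0$ and $c=c_0$ yields

$$W[0,i+1]+\tfrac12\|x_{i+1}-c_0\|^2\le\tfrac12\xi^2+\theta\Gamma\le\xi^2.$$

This is (4.7) for $i+1$, and the asserted bounds were obtained along the way. $\square$

## 5. Applications

The first two subsections specialize the criteria to Algorithms T, LM and G. The third shows that the criteria are optimal.

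### 5.1. Finite condition number

**Theorem 5.1.** *Suppose that $(\mathrm H_L)$ holds on $\mathbf B(x_0,3\xi)$ and that $\kappa_0\le\kappa<\infty$. Assume either (4.1), or that $h$ is balanced and (4.3) holds. Let $\{x_k\}$ be generated by Algorithm T with $\sum\Delta_k=\infty$, or by Algorithm LM or G with $\sum\tau_k=\infty$. Then $\{x_k\}$ remains in $\mathbf B(x_0,3\xi)$ and converges to a solution of (1.1). Its length is at most $\bar\ell$, where $\bar\ell=13\xi\sqrt\Lambda$ under (4.1) and $\bar\ell=13\xi\Lambda$ under (4.3).*

*If Algorithm T is used with $\Delta_k\ge\Delta>0$, then all but at most $\bar\ell/\Delta$ of its steps are full steps, and $\|d_{k+1}\|\le L\|d_k\|^2$ for all large $k$.*

*Proof.* Either criterion implies $L\xi\le\frac16$. If $x_0,\dots,x_{n-1}\in\mathbf B$, the first $n$ steps are admissible by Lemma 3.2, and then $x_n\in\mathbf B$ by Theorem 4.1 or 4.2. So the conclusions of that theorem hold for every $n$. The sequence has finite length and converges to some $x^*\in\mathbf B$, and $m_k(x_{k+1})\to h(F(x^*))$.

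Suppose that $h(F(x^*))>0$. For Algorithm T this gives $s_k=\Delta_k$ for all large $k$, contradicting $\sum\Delta_k=\infty$. For the other two algorithms it contradicts $\sum\tau_km_k(x_{k+1})^2\le2\xi^2$. Hence $F(x^*)\in C$.

If $\Delta_k\ge\Delta$, each step that is not full has length at least $\Delta$. For two consecutive full steps, Lemma 3.1(i) with $y=x'=x_{k+1}$ gives $s_{k+1}\le Ls_k^2$. $\square$

### 5.2. Infinite condition number

The theory in [15] allows $\|T_{x_0}^{-1}\|=\infty$. In that case the elapsed time can take the place of the condition number.

**Theorem 5.2.** *Suppose that $(\mathrm H_L)$ holds on $\mathbf B(x_0,3\xi)$, with no assumption on $\beta$. Let $\kappa\ge1$ be any number satisfying (4.1) or, if $h$ is balanced, (4.3). Let $\{x_k\}$ be generated by Algorithm LM or G, and put $t_n:=\sum_{k<n}\tau_k$. If $n\ge1$ and $5\sigma^2t_n\le\kappa$, then $x_0,\dots,x_n\in\mathbf B(x_0,3\xi)$ and*

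$$\min_{k<n}m_k(x_{k+1})\le\xi\sqrt{2/t_n}.$$

*For Algorithm G the same bound holds for $\min_{k<n}h(F(x_k))$.*

*Proof.* By Lemmas 3.1(ii) and 3.2, $\lambda_k\le5\sigma\xi\tau_k$ whenever $x_k\in\mathbf B$. So the second alternative in (3.3) holds, and we argue by induction as in Theorem 5.1. The residual bounds follow from $\Omega_n\le\xi^2$ and Lemma 3.2. $\square$

For small $L\xi$, the iteration therefore stays in the ball until the normalized time $\sigma^2t_n$ reaches $\exp\big(c/(L\xi)^2\big)$, with an absolute constant $c>0$. For even $h$ it stays until time $\exp\exp\big(c/(L\xi)\big)$. Example 5.6 shows that the latter time is optimal up to the value of $c$.

### 5.3. Optimality of the criteria

The criteria cannot be improved in order even if $T_{x_0}$ is surjective and $(\mathrm H_L)$ is assumed on the much larger ball $\mathbf B(x_0,1/L)$.

**Theorem 5.3.** *There is an absolute constant $c_1$ such that, for every sufficiently large $\kappa$, there are two finite-dimensional problems with the following properties. In both, $T_{x_0}$ is surjective, $\kappa_0\le\kappa$, and $(\mathrm H_L)$ holds on $\mathbf B(x_0,1/L)$.*

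(i) *In the first, $C$ is the nonpositive orthant, $h(z)=\max\{0,\max_iz_i\}$, and $L\xi\le c_1/\sqrt{\log\kappa}$. For suitable nonsummable parameters, Algorithms T and LM leave the ball and converge to a point that does not solve (1.1).*

(ii) *In the second, $C=\{0\}$, $h$ is the Euclidean norm, and $L\xi\le c_1/\log\log\kappa$. With $\tau_k=\frac12$, Algorithms LM and G leave the ball and converge to points that do not solve (1.1).*

Both problems use the same nonlinearity. Let $M$ be a skew-symmetric operator on a Euclidean space with $\|M\|\le1$. Let $\phi$ be a function on $[0,\infty)$ whose derivative is continuous and piecewise affine, with $0\le\phi'\le1$ and $t|\phi''(t)|\le2$. For $x=(v,w)$ with $w\in\mathbb R$, put

$$\psi(x):=w+\phi(\|v\|),\qquad Q:=e^{\psi(x)M},\qquad U(x):=Qv.$$

Write $u=U(x)$ and $\hat u=u/\|u\|$. Then $\|u\|=\|v\|$ and

$$U'(x)(d_v,d_w)=Qd_v+\big(d_w+\phi'\langle\hat u,Qd_v\rangle\big)Mu, \tag{5.1}$$

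where the last term is zero if $v=0$. Consequently,

$$d=U'(x)^*\nu\iff d_w=\langle Mu,\nu\rangle\ \text{ and }\ Qd_v=\nu+\phi'\langle Mu,\nu\rangle\hat u. \tag{5.2}$$

**Lemma 5.4.** *The derivative $U'$ is Lipschitz with modulus $7$ on $\{\|v\|\le1\}$. Let $F=\bar c+GU$, where $G$ is linear and $\bar c\in C$, and let $\|v_0\|\le\frac12$. Then $N(Gy)\le2\|y\|$ for all $y$, $\ \xi\le2\|v_0\|$, and $(\mathrm H_{14})$ holds on $\mathbf B(x_0,\frac12)$. The same is true if the variable $w$ is omitted.*

*Proof.* Write $(a\otimes b)y=\langle b,y\rangle a$. Then $U'=Q(\Pi_v+Mv\otimes\nabla\psi)$, where $\Pi_v(d_v,d_w)=d_v$. We have $\|\nabla\psi\|\le\sqrt2$ and $\|v\|\,\|\nabla^2\psi\|\le2$ almost everywhere. So the modulus of $U'$ is at most $\sqrt2(1+\sqrt2)+\sqrt2+2<7$.

Since $Mu\perp u$, the partial derivative $\partial_vU=(I+\phi'Mu\otimes\hat u)Q$ has the inverse $Q^*(I-\phi'Mu\otimes\hat u)$. Its norm at $x_0$ is at most $2$. This gives $N(Gy)\le2\|y\|$, and the other assertions follow. $\square$

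**Example 5.5** (inequalities). We prescribe the iteration first and then construct the constraints. Let $\bar\delta$ be a sufficiently small absolute constant, and let $0<\delta_0\le\bar\delta/5$. All constants implied by $O(\cdot)$ are absolute. Define

$$\delta_{k+1}=\delta_k+\delta_k^3,\qquad t_0=0,\qquad t_{k+1}=t_k+\delta_k.$$

Let $J$ be the first index with $\delta_J\ge\bar\delta$. Then $\delta_J\le2\bar\delta$. Since $\delta_k^{-2}-\delta_{k+1}^{-2}\ge1$ for $k<J$, we have $J\le\delta_0^{-2}$.

Let $p_k\in L^2(\mathbb R)$ be the function $s\mapsto(2/\pi)^{1/4}e^{-(s-t_k)^2}$, so that

$$\langle p_k,p_l\rangle=e^{-(t_k-t_l)^2/2}.$$

Let $X$ be spanned by $p_0,\dots,p_J$ and a further unit vector $\mathbf e$ orthogonal to them. Let $\mathcal S$ be translation by $1$ to the right. Define $M$ on the span of the $p_k$ as the compression of $\frac{\sqrt e}4(\mathcal S-\mathcal S^{-1})$, and put $M\mathbf e=0$. Then $M$ is skew-symmetric, $\|M\|\le1$, and

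$$\langle Mp_k,p_{k+1}\rangle=\tfrac12e^{-\delta_k^2/2}\sinh\delta_k=\tfrac12\delta_k+O(\delta_k^3).$$

We omit $w$ and take $\phi(t)=t$, so that $U(x)=e^{\|x\|M}x$. Put

$$z_k:=4\delta_kp_k+\zeta_k\mathbf e,\qquad\zeta_k:=2^{k-J}\delta_0^4.$$

Define $x_0$ by $U(x_0)=z_0$. With $u_k:=U(x_k)$, define $d_k=x_{k+1}-x_k$ and $\nu_k$ by

$$u_k+U'(x_k)d_k=z_{k+1},\qquad d_k=U'(x_k)^*\nu_k.$$

We have $\|u_k-z_k\|\le100\delta_k^4$ by induction. Indeed, this bound gives

$$z_{k+1}-u_k=4\delta_k(p_{k+1}-p_k)+4\delta_k^3p_k+O(\delta_k^4). \tag{5.3}$$

Hence $\|d_k\|\le5\delta_k^2$, and $\|u_{k+1}-z_{k+1}\|\le\frac72\|d_k\|^2\le100\delta_{k+1}^4$.

We now compute $\nu_k$. We have $\hat u_k=p_k+O(\delta_k^3)$ and $\langle\hat u_k,z_{k+1}-u_k\rangle=O(\delta_k^3)$. So the vector

$$y:=Qd_k=(I-Mu_k\otimes\hat u_k)(z_{k+1}-u_k)$$

also has the expansion (5.3), and $\langle Mu_k,y\rangle=8\delta_k^3+O(\delta_k^4)$. By (5.2), $\nu_k=y-\langle Mu_k,y\rangle\hat u_k$. Therefore

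$$n_k:=-\frac{\nu_k}{4\delta_k}=(1+\delta_k^2)p_k-p_{k+1}+O(\delta_k^3). \tag{5.4}$$

Since $\langle U(x),\mathbf e\rangle=\langle x,\mathbf e\rangle$ is linear in $x$, we have $\langle u_k,\mathbf e\rangle=\zeta_k$ exactly. Thus $\langle y,\mathbf e\rangle=\zeta_{k+1}-\zeta_k=\zeta_k$, and

$$\langle\nu_k,\mathbf e\rangle\ge\zeta_k(1-\|y\|)\ge\zeta_k/2. \tag{5.5}$$

Define

$$f_k(u):=16^{-k}\big(\delta_k^{-3}\langle n_k,u\rangle-1\big),\qquad F:=(f_k\circ U)_{0\le k<J},$$

and take $C$ and $h$ as in Theorem 5.3(i). From (5.4) we obtain three estimates.

(a) We have $\langle n_k,z_{k+1}\rangle=2\delta_k^3+O(\delta_k^4)$. Hence $f_k(z_{k+1})\ge\frac1216^{-k}$.

(b) For $l\ge k+2$ we have $\langle p_k,p_l\rangle\le e^{-\delta_k^2}\langle p_{k+1},p_l\rangle$. Hence $\langle n_k,z_l\rangle\le O(\bar\delta\,\delta_k^3)$, and $f_k(z_l)\le0$.

(c) For $l\le k$ we have $\langle p_k-p_{k+1},p_l\rangle\le\delta_k(t_{k+1}-t_l)\le(k-l+1)\delta_k^2$. Hence $f_k(z_l)\le4(k-l+2)16^{-k}$.

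It follows that $f_i$ is positive and largest among the $f_k$ at the point $z_{i+1}$. So for some $\gamma_i>0$,

$$m_{x_i}(y)\ge m_{x_i}(x_{i+1})-\gamma_i\langle d_i,y-x_{i+1}\rangle\quad\text{for all }y\in X.$$

Thus $d_i$ is the step of Algorithm T with $\Delta_i=\|d_i\|$. It is also the step of Algorithm LM with $\tau_i=1/(\gamma_im_{x_i}(x_{i+1}))$. The parameters for $i\ge J$ are set equal to $1$. Since $\|x_J\|=\|u_J\|\ge3\bar\delta$ and $\|x_0\|\le5\delta_0$, we have

$$\|x_J-x_0\|\ge2\bar\delta.$$

Lemma 5.4 gives $\xi\le10\delta_0$. By (5.5), the derivative of each $f_k$ along $\mathbf e$ is at most $-32^{-J}\delta_0^4$. So $T_{x_0}$ is surjective and $\beta\le2\cdot32^J\delta_0^{-4}$. Also $\sigma=O(\delta_0^{-2})$. We conclude that $\log\kappa_0=O(\delta_0^{-2})$.

**Example 5.6** (equations). Let $J$ be large and let $v\in\mathbb R^{J+1}$, with coordinates indexed by $0,\dots,J$. Put $M_{ij}=1/(\pi(i-j))$ for distinct $i,j\ge1$, and $M_{ij}=0$ otherwise. Hilbert's inequality [9, Theorem 294] states that $\|M\|\le1$. On the other hand, the absolute row sums of $M$ give

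$$\sum_{i,j}|M_{ij}|\,|y_i|\,|y'_j|\le S\|y\|\,\|y'\|,\qquad S:=\frac2\pi\sum_{i=1}^{J-1}\frac1i. \tag{5.6}$$

Put $c:=10^{-8}$, $b:=\sqrt{c/S}$ and $\varepsilon:=200/S$. Take $J$ so large that $\sqrt2\,\varepsilon\le\min\{b,c\}$. Let $\phi'$ equal $1$ on $[0,b]$, vanish on $[2b,\infty)$, and be affine in between.

Let $D$ be the diagonal matrix with entries $a_0=0$ and $a_i=24^{1-i}$ for $i\ge1$. Define

$$F:=(\sqrt{a_i}\,U_i)_{1\le i\le J},\qquad C=\{0\},\qquad h=\|\cdot\|.$$

Choose $x_0$ with $w_0=0$ and $U(x_0)=\varepsilon z_0$, where $z_0:=(1,J^{-1/2},\dots,J^{-1/2})$. By Lemma 5.4, $\xi=O(1/\log J)$, $T_{x_0}$ is surjective, and $\kappa_0\le24^J$. We claim that Algorithms LM and G with $\tau_k=\frac12$ both satisfy

$$w_n\ge10^{-10}\qquad\text{for }n=24^J. \tag{5.7}$$

*One step.* Write $\rho=\|u\|$ and suppose that $0<\rho\le3b$. Then $\|F'(x)\|^2\le2$. The step is $d=U'(x)^*\nu$, where $\nu=-\frac12Du$ for Algorithm G and $\nu=-\frac12D(u+U'(x)d)$ for Algorithm LM. In both cases $\|\nu\|\le\rho$. Define $\mu$ and $g$ by

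$$d_w=\langle Mu,\nu\rangle=\rho^2\mu,\qquad g:=1+\phi'\rho\mu\in[0.9,1.1].$$

By (5.2), $Qv^+=gu+\nu$. By (5.1),

$$\nu=-B(gu+\alpha Mu). \tag{5.8}$$

Here $B=D/(2g)$ and $\alpha=0$ for Algorithm G. For Algorithm LM,

$$B=D(2I+D)^{-1},\qquad\alpha=d_w+\phi'\big(\langle\hat u,\nu\rangle+\phi'd_w\big).$$

In both cases $B$ is diagonal, and its $i$th entry lies in $[a_i/3,a_i]$.

Since $B^2\le B$ and $|\alpha d_w|\le\frac14\|\nu\|^2$, (5.8) implies $\frac34\|\nu\|^2\le-g\langle u,\nu\rangle$. Hence $(\rho^+)^2\le g^2\rho^2-\frac23g|\langle u,\nu\rangle|$, and so

$$\eta:=g\rho-\rho^+\ge\tfrac13|\langle\hat u,\nu\rangle|. \tag{5.9}$$

As $g=1$ for $\rho\ge2b$, it follows that $\rho^+\le3b$. The zeroth coordinate of $u$ is multiplied by $g$, so $\rho^+>0$. These formulas therefore apply at every step.

*Comparison with a diagonal iteration.* Put $W_n:=\sum_{k<n}|w_{k+1}-w_k|$. The identity $\rho^+=\rho+\phi'd_w-\eta$ gives $\sum_{k<n}\eta_k\le\rho_0+W_n$. Together with (5.9), this yields

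$$\sum_{k<n}\big(|\alpha_k|+|\psi(x_{k+1})-\psi(x_k)|\big)\le8(\rho_0+W_n). \tag{5.10}$$

Let $\gamma_k:=\varepsilon\prod_{l<k}g_l$ be the zeroth coordinate of $u_k$, and put $z_k:=u_k/\gamma_k$. By (5.9), $1\le\|z_{k+1}\|\le\|z_k\|\le\sqrt2$. Since $u_{k+1}=e^{(\psi(x_{k+1})-\psi(x_k))M}(g_ku_k+\nu_k)$, it follows from (5.8) and (5.10) that

$$z_{k+1}=(I-B_k)z_k+p_k,\qquad P_n:=\sum_{k<n}\|p_k\|\le16(\rho_0+W_n). \tag{5.11}$$

With the same matrices $B_k$, define

$$z_k^0:=\prod_{l<k}(I-B_l)z_0,\qquad q_k:=-\langle Mz_k,B_kz_k\rangle,\qquad q_k^0:=-\langle Mz_k^0,B_kz_k^0\rangle.$$

Consider two solutions $y_k,y_k'$ of the recursion $y_{k+1}=(I-B_k)y_k$, started from $y,y'$ at possibly different times and set equal to zero before those times. Coordinatewise, $|y_{k,j}|\le|y_j|$ and $\sum_k|(B_ky'_k)_i|\le|y'_i|$. So (5.6) gives

$$\sum_k|\langle My_k,B_ky'_k\rangle|\le S\|y\|\,\|y'\|.$$

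By (5.11), $z_k$ is a sum of such solutions, started from $z_0,p_0,\dots,p_{k-1}$. Therefore $\sum_k|q_k^0|\le2S$, and

$$\sum_{k\le n}|q_k-q_k^0|\le4SP_n\qquad\text{if }P_n\le1. \tag{5.12}$$

Moreover, (5.8) shows that

$$\Big|\mu_k-\frac{g_k}{\|z_k\|^2}\,q_k\Big|\le|\alpha_k|,\qquad 0.45\le\frac{g_k}{\|z_k\|^2}\le1.1. \tag{5.13}$$

If $P_n\le1$, these estimates give $W_{n+1}\le9b^2\big(6.6S+8(\rho_0+W_{n+1})\big)$. Hence $W_{n+1}\le121c$ and $P_{n+1}\le2000c\le1$. By induction these bounds hold for all $n$. From (5.10) and (5.12) we obtain

$$\mathcal E:=\sum_k\big(1.1|q_k-q_k^0|+|\alpha_k|\big)\le10^4cS.$$

*The diagonal iteration.* Let $B_{k,i}$ and $E_{k,i}$ be the $i$th entries of $B_k$ and $\prod_{l<k}(I-B_l)$. Then

$$q_k^0=\frac1{\pi J}\sum_{1\le i<j\le J}\frac{(B_{k,i}-B_{k,j})E_{k,i}E_{k,j}}{j-i},$$

and every term is nonnegative. At the time $k_i:=6/a_i$ we have $E_{k_i,i}\le e^{-2}\le\frac14$, while $E_{k_i,j}\ge1-k_ia_j\ge\frac34$ for $j>i$. So the numerator, summed over $k<k_i$, is at least $\frac34\cdot\frac34-\frac14=\frac5{16}$. For $n=24^J$, Chebyshev's sum inequality now gives

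$$\sum_{k<n}q_k^0\ge\frac5{16\pi J}\sum_{l=1}^{J-1}\frac{J-l}l\ge\frac5{64}S.$$

*Conclusion.* All remaining sums are over $k<n$, and $\mu^\pm$ denote the positive and negative parts. By (5.13),

$$\sum\mu_k^-\le\mathcal E\qquad\text{and}\qquad\sum\mu_k^+\ge S/30-\mathcal E.$$

Next, with $\phi_k':=\phi'(\rho_k)$,

$$\frac1{\gamma_k}-\frac1{\gamma_{k+1}}=\phi_k'\mu_k\frac{\|z_k\|}{g_k},\qquad0.9\le\frac{\|z_k\|}{g_k}\le1.6.$$

Summation gives $\sum\phi_k'\mu_k^+\le2/\varepsilon+2\mathcal E$. Since $b^2(1-\phi_k')\le\rho_k^2\le9b^2$, we conclude that

$$w_n=\sum\rho_k^2\mu_k\ge b^2\Big(\frac S{30}-\frac2\varepsilon-12\mathcal E\Big)\ge\frac{b^2S}{100}=10^{-10}.$$

This proves (5.7).

*Proof of Theorem 5.3.* For (i), use Example 5.5 with $\delta_0$ equal to a suitable absolute multiple of $1/\sqrt{\log\kappa}$. For (ii), use Example 5.6 with $J=\lfloor\log_{24}\kappa\rfloor$. In both cases $\kappa_0\le\kappa$, and $\xi$ has the required order.

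Fix an absolute constant $L>\max\{10^{10},1/\bar\delta\}$. By Lemma 5.4, $(\mathrm H_L)$ holds on $\mathbf B(x_0,1/L)$. Each of the sequences in question has a first iterate outside the closure of this ball. Using smooth cutoffs supported outside that closure, modify $F$ so that near each such iterate it equals a fixed constant not in $C$. The hypotheses and the earlier steps are unchanged. Every later step is zero, so each sequence converges to a point that does not solve (1.1). $\square$
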